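# Belief propagation down to the Kesten–Stigum threshold for symmetric channels at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the belief propagation recursion of the symmetric $q$-state broadcast process has a unique nontrivial fixed point throughout the Kesten–Stigum regime $d\lambda^2>1$, for every $q\ge2$ and every degree $d\ge d_0(q)$. The result holds on regular and Poisson trees, for either sign of $\lambda$. The fixed point attracts every nontrivial symmetric initial condition, so arbitrarily noisy leaves are asymptotically as informative as exact ones. For three states we prove the same at every degree, in a window above the threshold. In these ranges the optimal accuracy in the symmetric stochastic block model with positive connectivity rates equals the tree reconstruction accuracy, and can be approached arbitrarily closely in polynomial time. The main ingredient is an inequality for the Gaussian $q$-state experiment, proved for all $q$ at once and without computer assistance.

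## 1 Introduction

A reconstruction threshold tells us when some information about a hidden label survives. The next question is whether all of that information can be extracted efficiently. On a tree, belief propagation started from exact boundary labels converges to the most informative fixed point of the posterior recursion. An efficient algorithm on a random graph starts from a weak estimate and could stop at a less informative one. We show that above the Kesten–Stigum threshold this does not happen, for any number of states, once the degree is large.

### 1.1 Model and result

Fix $q\ge2$. The root spin is uniform on $\{1,\dots,q\}$, and each edge independently applies the channel

$$K_\lambda(i,j)=\lambda\mathbf 1_{\{i=j\}}+\frac{1-\lambda}q,\qquad -\frac1{q-1}\le\lambda\le1 .$$

The offspring count $D$ is either a fixed integer $d\ge2$ or Poisson with mean $d>1$. The tree is observed. Put $\gamma=d\lambda^2$.

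An *experiment* is a noisy observation of a uniform spin that treats the labels symmetrically. We identify it with the permutation-invariant law $Q$ of the vector $m=qp$, where $p$ is the posterior. It is *trivial* if $p$ is almost surely uniform. Let $\mathcal R^kQ$ be the root experiment obtained by observing each spin at depth $k$ independently through $Q$. With exact observations, the root experiments converge as $k\to\infty$ to a fixed point $P$ of $\mathcal R$.

**Theorem 1.1 (Uniqueness above the threshold).** *For every $q\ge2$ there is $d_0(q)$ such that, in both tree models, if $d\ge d_0(q)$ and $d\lambda^2>1$, then*

$$\mathcal R^kQ\longrightarrow P\quad\text{weakly, for every nontrivial experiment }Q. \tag{1.1}$$

*In particular, $P$ is the only nontrivial symmetric fixed point.*

**Theorem 1.2 (Three states at every degree).** *Let $q=3$. For every $d$ in either model there is $\varepsilon(d)>0$ such that (1.1) holds whenever $1<d\lambda^2<1+\varepsilon(d)$.*

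Theorem 1.1 rests on a scalar inequality. Let $\sigma$ be a uniform spin and $\xi$ an independent standard Gaussian vector in $\mathbb R^q$. Let $p$ be the posterior of $\sigma$ given $\sqrt{qs}\,e_\sigma+\xi$, and define

$$g(s)=\frac{q\,\mathbb E\sum_ip_i^2-1}{q-1}. \tag{1.2}$$

**Theorem 1.3 (Gaussian inequality).** *For every $q\ge2$ and $s>0$,*

$$g(s)\le s\quad\Longrightarrow\quad sg'(s)<g(s).$$

*Consequently, for $\gamma>1$ the equation $s=\gamma g(s)$ has exactly one positive solution, and $\gamma g'<1$ there.*

We do not compute $d_0(q)$ or $\varepsilon(d)$, and we do not prove (1.1) throughout $\gamma>1$ at small degrees.

### 1.2 History and significance

Reconstruction is possible when $\gamma>1$ [11]. Sly [18] showed that this bound is sharp for three states at large degree and is not sharp for five or more. Mossel, Sly, and Sohn [15] proved sharpness for block models with three or four communities at large degree. The recent paper [16] removed the degree restriction for three states. It is our starting point, and its theorem is an essential input to Theorem 1.2.

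These results do not determine the achievable accuracy above the threshold. Decelle, Krzakala, Moore, and Zdeborová [6] predicted that belief propagation is optimal there in the symmetric block model, for every $q$. This is not a general feature of inference problems. Ricci-Tersenghi, Semerjian, and Zdeborová [17] describe models with a "hybrid-hard" phase, in which belief propagation reaches a nontrivial but suboptimal fixed point.

For two states, Mossel, Neeman, and Sly [13] proved uniqueness for large $\gamma$ and deduced optimal recovery. Abbe, Cornacchia, Gu, and Polyanskiy [1] enlarged the range, and Yu and Polyanskiy [19] settled the two-state problem. For general $q$, Chin and Sly [5] treated large $\gamma$. Gu and Polyanskiy [8] proved uniqueness when

$$\gamma\ge1+C\max\{\lambda,1/q\}\log q$$

for an absolute constant $C$. For each fixed $q\ge3$ this leaves an interval above the threshold, which does not disappear as $d\to\infty$. Theorem 1.1 closes that interval at large degree.

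The threshold is the natural limit for such a statement. For $q\ge5$ and $\gamma$ slightly below one, $P$ can be nontrivial [18] while sufficiently noisy boundary observations carry no information in the limit [10].

### 1.3 Proof strategy and its precedents

Section 2 sets up the posterior recursion, following [16, Section 2]. It treats large $\gamma$ by the Hellinger contraction of [1, 8].

When $\gamma$ is bounded and $d$ is large, the recursion is close to $s\mapsto\gamma g(s)$. This approximation goes back to Sly [18]. For $q=2$ the function $g$ is concave [7]. For $q\ge5$ it is convex near zero, so concavity cannot give uniqueness, and the hypothesis $g(s)\le s$ in Theorem 1.3 is needed. Even the comparison of $g(s)$ with $s$ for $q=3,4$ involved numerical verification in [15, 18].

Section 3 proves Theorem 1.3. We hold the noise fixed and increase the signal from zero. The derivative of the posterior mass of the true label is then log-concave. The Brascamp–Lieb inequality [4] bounds its logarithmic curvature in terms of its own value. If the theorem failed, two Cauchy–Schwarz inequalities would force this derivative to have too large an integral. The number of states drops out of the resulting one-dimensional problem, which Appendix A solves.

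Closeness to the Gaussian map does not by itself exclude nearby fixed points. Section 4 therefore approximates *differences* of ordered experiments, accurately enough to handle the degenerate case $q=4$, $\gamma\downarrow1$. Section 5 completes the proofs. Its algorithm combines self-avoiding-walk statistics [9, 12, 14] with the anchoring and local improvement scheme of [13].

### 1.4 A consequence for community detection

Give $n$ vertices independent uniform labels $\sigma_v$. Join each pair independently with probability $qd\,K_\lambda(\sigma_u,\sigma_v)/n$, where $d>1$ and $-1/(q-1)<\lambda<1$. Define

$$\operatorname{ov}(\sigma,\hat\sigma)=\max_{\pi\in S_q}\frac1n\sum_v\mathbf 1_{\{\hat\sigma_v=\pi(\sigma_v)\}},\qquad p_*=\int\frac{\max_im_i}q\,P(dm),$$

with $P$ taken on the Poisson tree.

**Corollary 1.4 (Optimal recovery).** *Suppose $(q,d,\lambda)$ satisfies the hypotheses of Theorem 1.1 or Theorem 1.2.*

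1. *Every sequence of estimators satisfies $\limsup_n\mathbb E\operatorname{ov}(\sigma,\hat\sigma)\le p_*$.*
2. *For every $\varepsilon>0$, a randomized polynomial-time algorithm, depending on $q,d,\lambda,\varepsilon$, satisfies $\liminf_n\mathbb E\operatorname{ov}(\sigma,\hat\sigma)\ge p_*-\varepsilon$.*

Accuracy better than chance was known for all $\gamma>1$ [2]. Together with [15], the corollary shows that for three or four communities at large degree there is no gap between optimal and polynomial-time accuracy at any signal strength.

## 2 Posterior experiments and reductions

### 2.1 Products, edges, and order

Write $\langle\cdot\rangle$ for the average of $q$ coordinates, $v=m-1$, and $Q(F)=\int F\,dQ$. We use the invariants

$$x=\frac{\langle v^2\rangle}{q-1},\qquad y=\frac{\langle v^3\rangle}{q-1},\qquad z=x^2 .$$

An edge sends $v$ to $\lambda v$; call the resulting law $KQ$. For an experiment $N$ set

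$$T_NF(m)=\int Z\,F(mm'/Z)\,N(dm'),\qquad Z=\langle mm'\rangle,$$

where products are coordinatewise and the integrand is zero if $Z=0$. By Bayes' formula, conditionally independent observations combine to the experiment $Q*N$ given by $(Q*N)(F)=Q(T_NF)$. Thus

$$\mathcal RQ=\mathbb E\,(KQ)^{*D}.$$

The map $\mathcal R$ is weakly continuous, because the integrand above is continuous whenever $F$ is.

Write $Q_0\preceq Q_1$ if $Q_0(F)\le Q_1(F)$ for all continuous convex $F$. The perspective of a convex function is convex, so $T_N$ preserves convexity and $\mathcal R$ preserves this order. Exact observation is the greatest experiment, and its iterates decrease to $P$. Any $C^2$ function becomes convex after adding a multiple of $x$. Hence two ordered experiments with the same mean of $x$ are equal.

For $Q_t=(1-t)Q_0+tQ_1$, differentiation in $t$ gives

$$(\mathcal RQ_1-\mathcal RQ_0)(F)=d\int_0^1(KQ_1-KQ_0)(T_{N_t}F)\,dt,\qquad N_t=\mathbb E\,(KQ_t)^{*D'}. \tag{2.1}$$

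Here $D'=d-1$ in the regular model and $D'\sim\operatorname{Pois}(d)$ in the Poisson model.

### 2.2 Limit sets

Use the inner product $\langle vv'\rangle/(q-1)$. The vector $qe_\sigma-1$ has norm one and posterior mean $v$. An edge message has second moment $\beta=\lambda^2Q(x)$ and conditional mean $\beta(qe_\sigma-1)$. The sum of the edge messages at the root therefore has correlation $d\beta$ with $qe_\sigma-1$, and second moment at most $d\beta+d^2\beta^2$. Cauchy–Schwarz gives

$$(\mathcal RQ)(x)\ge\frac{\gamma Q(x)}{1+\gamma Q(x)}. \tag{2.2}$$

From now on $\gamma>1$. Fix a nontrivial initial experiment and let $\Omega$ be the set of weak limit points of its iterates. Continuity, monotonicity, and (2.2) show that $\Omega$ is compact and

$$\mathcal R\Omega=\Omega,\qquad Q\preceq P\quad\text{and}\quad Q(x)\ge1-1/\gamma\quad\text{for all }Q\in\Omega. \tag{2.3}$$

To prove (1.1), it suffices to show that $Q(x)=P(x)$ on $\Omega$.

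### 2.3 Large signal

**Proposition 2.1.** *There is $\Gamma=\Gamma(q)\ge2$ such that (1.1) holds at every degree when $\gamma\ge\Gamma$.*

*Proof.* Let $B$ be the average of $\sqrt{m_im_j}$ over $i\ne j$, and put $H=1-B$. Symmetry gives $T_NB=N(B)B$.

Take a direction $\delta$ with $\sum_i\delta_i=0$, and put $f_i=\delta_i/m_i$. The Hessian of $H$ in this direction is a constant multiple of $\sum_{i<j}\sqrt{m_im_j}(f_i-f_j)^2$. This is comparable to $\sum_i\delta_i^2m_i^{-3/2}$, with constants depending only on $q$. The upper bound is immediate. For the lower bound, keep the terms containing an index $j$ with $m_j\ge1$. Since $f_j=\sum_ip_i(f_j-f_i)$, we have $f_j^2\le\sum_i\sqrt{m_i}(f_i-f_j)^2$, and the bound follows.

If $\lambda\ge0$, then $1+\lambda v_i\ge m_i/q$. If $\lambda<0$, then $1+\lambda v_i\ge m_j/q$ for every $j\ne i$, and $\delta_i^2\le q\sum_{j\ne i}\delta_j^2$. In either case

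$$C\lambda^2H(m)-H(1+\lambda v)$$

is convex for some $C=C(q)$. Also $H-cx$ is convex and nonnegative for some $c=c(q)>0$.

Apply (2.1) with $Q_0=Q\in\Omega$ and $Q_1=P$. For $\gamma\ge2$ we have $Q_t(x)\ge1/2$, so $N_t(B)\le e^{-c\gamma/4}$. Therefore

$$(P-\mathcal RQ)(H)\le C\gamma e^{-c\gamma/4}\,(P-Q)(H).$$

The factor is below one for large $\gamma$. Since $\mathcal R\Omega=\Omega$, we get $(P-Q)(H)=0$, and hence $(P-Q)(x)=0$, on $\Omega$. ∎

## 3 The Gaussian inequality

### 3.1 Identities and expansions

Put $a=qs$ and $U=ae_\sigma+\sqrt a\,\xi$. The posterior is $p_i=e^{U_i}/\sum_je^{U_j}$. Define

$$r=\mathbb E\sum_ip_i^2,\qquad W=\mathbb E\sum_ip_i^2(1-p_i),\qquad V=\mathbb E\Big[\sum_ip_i^3-\Big(\sum_ip_i^2\Big)^2\Big].$$

Given $U$, the spin has law $p$. Hence

$$r=\mathbb Ep_\sigma,\qquad W=\mathbb E\,p_\sigma(1-p_\sigma),\qquad V=\mathbb E\operatorname{Var}(p_\sigma\mid U).$$

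Derivatives with respect to $U$ satisfy

$$\partial_ip_\sigma=p_\sigma(\mathbf 1_{\{i=\sigma\}}-p_i),\qquad \Delta p_\sigma=-2p_\sigma\Big(p_\sigma-\sum_ip_i^2\Big).$$

Differentiating an expectation in $a$ applies the operator $\partial_\sigma+\frac12\Delta$. Consequently

$$r':=\frac{dr}{da}=W-V. \tag{3.1}$$

For the same reason, $g$ is smooth on $[0,\infty)$ with bounded derivatives of every order.

Let $\mathcal G_s$ denote this experiment, so that $\mathcal G_s*\mathcal G_t=\mathcal G_{s+t}$ and $g(s)=\mathcal G_s(x)$. With $\Sigma=\operatorname{diag}(p)-pp^{\mathsf T}$, equation (3.1) becomes

$$g'(s)=\mathcal G_s(\chi)>0,\qquad \chi=\frac{q^2\operatorname{tr}\Sigma^2}{q-1}=1+(q-4)x-2y+(q-1)z. \tag{3.2}$$

For $u=U-\langle U\rangle$ we have $v=u+\frac12(u^2-\langle u^2\rangle)+O(|u|^3)$. Gaussian moments then give

$$\mathcal G_s(y)=3(q-2)s^2+O(s^3),\qquad \mathcal G_s(z)=\frac{q+1}{q-1}s^2+O(s^3).$$

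Put $\ell(s)=g(s)/s$. We recover Sly's expansion [18] in the form

$$\ell(0)=1,\qquad \ell'(0)=\frac{q-4}2,\qquad \ell''(0)=-\frac{14}3\ \text{ when }q=4. \tag{3.3}$$

Now fix $s>0$ and abbreviate

$$g=g(s)\in(0,1),\qquad G=r-\frac1q=\frac{q-1}q\,g,\qquad \kappa=aG .$$

Note that $1-r=\frac{q-1}q(1-g)$ and $ar=s+\kappa$. The inequality $sg'(s)\ge g$ is equivalent to $ar'\ge G$.

### 3.2 Two consequences of a large derivative

**Lemma 3.1.** *If $ar'\ge G$, then*

$$aW\ge(1+g)G, \tag{3.4}$$

$$(s+\kappa)(1-g)\ge g(1+g)(1+g+g^2). \tag{3.5}$$

*Proof.* Let $\bar U=\sum_ip_iU_i$. Gaussian integration by parts gives

$$\mathbb E\operatorname{Cov}(p_\sigma,U_\sigma\mid U)=\mathbb E\sum_iU_i\,\partial_ip_\sigma=a\,\mathbb E(\partial_\sigma+\Delta)p_\sigma=a(W-2V).$$

We have $\mathbb E(U_\sigma-\bar U)=0$ and $\partial_\sigma\bar U=p_\sigma+p_\sigma(U_\sigma-\bar U)$. A second integration by parts therefore gives

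$$\mathbb E\operatorname{Var}(U_\sigma\mid U)=\mathbb E\,U_\sigma(U_\sigma-\bar U)=a(1-r)-a^2(W-2V).$$

By Cauchy–Schwarz,

$$a(W-2V)^2\le V\,[\,1-r-a(W-2V)\,].$$

Using (3.1), this rearranges to $ar'(r'-V)\le V(1-r)$. Hence

$$V\ge r'\,\frac{ar'}{1-r+ar'}\ge r'\,\frac{G}{1-r+G}=gr' .$$

Thus $aW=a(r'+V)\ge(1+g)G$, which is (3.4).

Next fix $\sigma$ and project $p_\sigma$ onto linear functions of $\xi$. This gives $\operatorname{Var}(p_\sigma)\ge a|\mathbb E\nabla p_\sigma|^2$. The mean gradient has one coordinate $W$ and $q-1$ coordinates $-W/(q-1)$. Also $\operatorname{Var}(p_\sigma)=r(1-r)-W$. By (3.4),

$$r(1-r)\ge W\Big(1+\frac q{q-1}\,aW\Big)\ge W(1+g+g^2).$$

Multiply by $ag/G$ and use (3.4) once more to obtain (3.5). ∎

### 3.3 Increasing the signal at fixed noise

Let $\mathbb E_\mu$ refer to $U=\mu e_1+\sqrt a\,\xi$, with $p$ the same function of $U$ as before. Set

$$f(\mu)=\frac d{d\mu}\,\mathbb E_\mu p_1=\mathbb E_\mu\,p_1(1-p_1).$$

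Then $f(a)=W$ and $\int_0^af=G$.

**Lemma 3.2.** *We have $f(0)\ge(1-r)/q$ and*

$$-(\log f)''\ge\frac{2f}{1+4af}. \tag{3.6}$$

*Proof.* A change of Gaussian measure, followed by symmetrization, gives

$$\frac d{d\mu}\mathbb E_\mu\sum_ip_i^2=\frac2q\,e^{-\mu^2/(2a)}\,\mathbb E_0\sum_ip_i\,e^{\mu U_i/a}\Big(p_i-\sum_jp_j^2\Big).$$

For $\mu\ge0$ the sum is a covariance, under $p$, of two nondecreasing functions of $U_i$. It is therefore nonnegative. Thus $qf(0)=1-\mathbb E_0\sum_ip_i^2\ge1-r$.

By symmetry, $f=(q-1)\mathbb E_\mu e^{-\psi}$ with $\psi=-\log(p_1p_2)$. This function is convex, with Hessian $S=2\Sigma$. Let $\mathbb E^*$ be the law tilted by $e^{-\psi}$. Its potential has Hessian $S+a^{-1}I$.

The Brascamp–Lieb inequality [4] states that, under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi>0$,

$$\operatorname{Var}\varphi\le\mathbb E\big[\nabla\varphi^{\mathsf T}(\nabla^2\Psi)^{-1}\nabla\varphi\big].$$

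Applied to $\varphi=\partial_1\psi$, it gives

$$-(\log f)''=\mathbb E^*S_{11}-\operatorname{Var}^*(\partial_1\psi)\ge\mathbb E^*\big[S(I+aS)^{-1}\big]_{11}\ge\mathbb E^*\frac{S_{11}^2}{S_{11}+a(S^2)_{11}},$$

where the last step is Cauchy–Schwarz.

Put $b=p_1(1-p_1)$. Then $S_{11}=2b$ and

$$(S^2)_{11}=4b^2+4p_1^2\sum_{j\ge2}p_j^2\le8b^2 .$$

For functions of $p_1$, tilting by $p_1p_2$ is the same as tilting by $b$. Therefore

$$-(\log f)''\ge\frac1f\,\mathbb E_\mu\frac{2b^2}{1+4ab}\ge\frac{2f}{1+4af},$$

by convexity of $b^2/(1+4ab)$ and the identity $\mathbb E_\mu b=f$. ∎

### 3.4 The strict contradiction

*Proof of Theorem 1.3.* Suppose that $g\le s$ and $ar'\ge G$. Define $h(t)=af(at)/G$ on $[0,1]$. Lemmas 3.1 and 3.2, together with $G\le g$, give

$$\int_0^1h=1,\qquad h(0)\ge\frac{s(1-g)}g\ge1-g,\qquad h(1)\ge1+g,$$

and

$$-(\log h)''\ge\frac{2\kappa h}{1+4gh}.$$

Log-concavity and Jensen's inequality give $h(0)h(1)\le1$. Hence $s(1-g)\le g/(1+g)$. Substituting this into (3.5) yields

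$$\kappa(1-g^2)\ge g\big[(1+g)^2(1+g+g^2)-1\big]=g^2(3+4g+3g^2+g^3).$$

Lemma A.1 shows that no such function $h$ exists. This proves the implication.

Equivalently, $\ell'(s)<0$ at every $s>0$ with $\ell(s)\le1$. We also know that $\ell(0)=1$ and that $\ell(s)\to0$ at infinity. Hence $\ell$ takes each value $1/\gamma<1$ exactly once, and at that point $g'<\ell=1/\gamma$. ∎

Combining the theorem with (3.3) gives the following description.

**Corollary 3.3.** *Fix $\Gamma<\infty$. There is $c>0$ such that:*

1. *if $q\le4$, then $-\ell'(s)\ge c(4-q+s)$ on $[0,\Gamma]$;*
2. *if $q\ge5$, then for some $s_*>0$ we have $\ell(s)\ge1+cs$ on $[0,s_*]$ and $-\ell'(s)\ge c$ on $[s_*,\Gamma]$.*

*Proof.* For $q\le4$, the function $\ell$ falls below one immediately. Its derivative is then negative on $(0,\infty)$, and (3.3) controls it near zero. For $q\ge5$, take $s_*$ slightly smaller than the first positive solution of $\ell=1$. ∎

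## 4 Contraction of ordered experiments

In this section $1<\gamma\le\Gamma$, and $\lambda$ lies in a fixed compact subset of $(-1/(q-1),1)$. Constants may depend on this set, on $q$, and on $\Gamma$, but not on $d$. All edge messages lie in a fixed compact convex subset $\mathcal C$ of the open simplex.

### 4.1 Differences of moments

Given $Q_0\preceq Q_1$, keep the notation of (2.1) and put

$$s_t=\gamma Q_t(x),\qquad \delta=(Q_1-Q_0)(x),\qquad w=|(Q_1-Q_0)(y)|+(Q_1-Q_0)(z).$$

Let $\delta^+$ and $w^+$ be the corresponding quantities for $\mathcal RQ_0\preceq\mathcal RQ_1$.

**Lemma 4.1.** *We have*

$$\delta^+=\gamma\delta\int_0^1N_t(\chi)\,dt+O(|\lambda|s_1w), \tag{4.1}$$

$$w^+\le\gamma|\lambda|(1+C_1s_1)\,w+C_1s_1\delta. \tag{4.2}$$

*Proof.* Let $F\in\{x,y,z\}$. For $m\in\mathcal C$ the normalizer $Z$ is bounded below, so the integrand defining $T_NF$ is smooth. It equals $F(m)$ at $v'=0$, and $v'$ has mean zero. Thus $T_NF-F=O(N(x))$ in $C^4(\mathcal C)$.

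The symmetric polynomials in $v$ of degree at most three are spanned by $1,x,y$. Therefore

$$T_NF-F=c_0+c_2x+c_3y+E,$$

where $c_2,c_3=O(N(x))$ and $\|\nabla^2E\|\le CN(x)|v|^2$. Since $\nabla^2z\ge c|v|^2I$, both functions $CN(x)z\pm E$ are convex on $\mathcal C$ for a suitable $C$. The order $Q_0\preceq Q_1$ then gives

$$d(KQ_1-KQ_0)(T_NF-F)=\gamma c_2\delta+O(|\lambda|N(x)w). \tag{4.3}$$

The derivative of $mm'/Z$ with respect to $m$, at $m=1$, is $q\Sigma$ evaluated at $m'$. The increase in the mean of $x$ caused by an additional observation is the normalized mean square change of the posterior. Hence, for $F=x$, symmetry gives $1+c_2=N(\chi)$.

The expansion also shows that each factor $KQ_t$ adds at most $C\lambda^2Q_t(x)$ to the mean of $x$. So $N_t(x)\le Cs_1$. Substitute (4.3) into (2.1), noting that $K$ multiplies $x,y,z$ by $\lambda^2,\lambda^3,\lambda^4$. ∎

**Lemma 4.2.** *If $|Q_t(y)|+Q_t(z)\le Ms_1^2$, then*

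$$N_t(\chi)=\mathbb E\,g'(s_tD'/d)+O\big((1+M)|\lambda|s_1^2\big).$$

*Proof.* Replace the factors $KQ_t$ one at a time by $\mathcal G_\epsilon$, where $\epsilon=s_t/d$. Uniformly in $N$,

$$T_N\chi=c_0+c_2x+c_3y+O(z)$$

on the whole simplex, with bounded coefficients. Near $v=0$ this is Taylor's theorem, and elsewhere $T_N\chi$ is bounded.

Under $KQ_t$, the mean of $x$ is $\epsilon$, and the means of $y$ and $z$ are $O(M|\lambda|^3s_1^2)$. Under $\mathcal G_\epsilon$ they are $\epsilon+O(\epsilon^2)$ and $O(\epsilon^2)$. There are at most $d$ replacements on average, and $1/d<\lambda^2$. The resulting experiment is $\mathcal G_{D'\epsilon}$, to which (3.2) applies. ∎

### 4.2 A criterion for uniqueness

Define

$$\ell_d(s)=\mathbb E\,\ell(sD'/d),\qquad g_d(s)=s\ell_d(s),$$

so that $g_d'(s)=\mathbb E\,g'(sD'/d)>0$. Put

$$\bar s=\gamma P(x),\qquad \underline s=\min_{Q\in\Omega}\gamma Q(x)>0,\qquad A=\max_{Q\in\Omega}(P-Q)(x).$$

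**Proposition 4.3.** *Fix $\theta<1$ and assume*

$$\gamma|\lambda|(1+C_1\bar s)(1+\bar s)^2\le\theta. \tag{4.4}$$

*There is a constant $C_0>0$, depending also on $\theta$, with the following properties. If $g_d(s)-C_0|\lambda|s^3$ increases on $[0,\bar s]$, then*

$$\ell_d(\underline s)\le1/\gamma+C_0|\lambda|\underline s^2. \tag{4.5}$$

*If in addition*

$$-\ell_d'(s)\ge5C_0|\lambda|s\qquad\text{on }[\underline s,\bar s], \tag{4.6}$$

*then $\Omega=\{P\}$.*

*Proof.* Let $M$ be the maximum of $(|Q(y)|+Q(z))/Q(x)^2$ over $\Omega\cup\{P\}$. It is finite by (2.3). Equation (2.2) gives $(\mathcal RQ)(x)\ge Q(x)/(1+\bar s)$ on this set. Apply (4.2) with $Q_0$ trivial and use $\mathcal R\Omega=\Omega$. The result is $M\le\theta M+C$, so $M$ is bounded by a constant.

Next apply (4.2) with $Q_0\in\Omega$ and $Q_1=P$. Taking the maximum over $\Omega$ shows that $w\le C\bar sA$ for all these pairs.

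Equation (4.1) and Lemma 4.2 now apply to both kinds of pair. For $Q\in\Omega$ and $s=\gamma Q(x)$, they give

$$|(\mathcal RQ)(x)-g_d(s)|\le C_0|\lambda|s^3, \tag{4.7}$$

$$(P-\mathcal RQ)(x)\le g_d(\bar s)-g_d(s)+C_0|\lambda|\bar s^2A. \tag{4.8}$$

Choose $Q\in\Omega$ with $\gamma(\mathcal RQ)(x)=\underline s$. Its parameter $s$ is at least $\underline s$. Thus (4.7) and the monotonicity assumption prove (4.5).

Under (4.6), for $\underline s\le s<\bar s$,

$$0<\frac{g_d(\bar s)-g_d(s)}{\bar s-s}=\ell_d(s)+\bar s\,\frac{\ell_d(\bar s)-\ell_d(s)}{\bar s-s}\le\frac1\gamma-\frac32C_0|\lambda|\bar s^2 .$$

Since $\bar s-s\le\gamma A$, taking the maximum in (4.8) gives

$$A\le\Big(1-\tfrac12C_0|\lambda|\bar s^2\Big)A .$$

Hence $A=0$. ∎

## 5 Completion and the stochastic block model

### 5.1 The tree theorems

*Proof of Theorem 1.1.* By Proposition 2.1 we may assume $1<\gamma\le\Gamma$. Then $\bar s\le\Gamma$ and $\lambda^2\le\Gamma/d$, so (4.4) holds with $\theta=1/2$ for large $d$.

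As $d\to\infty$, the ratio $D'/d$ tends to one in every $L^p$. Write $\ell'(s)=\frac{q-4}2+s\eta(s)$, where $\eta$ is bounded and Lipschitz. Then, uniformly on $[0,\Gamma]$,

$$\ell_d'(s)=\ell'(s)+o(1)\,(|q-4|+s).$$

In particular $\ell_d=\ell+o(1)s$ and $g_d'=g'+o(1)$. Since $g'$ is bounded below on $[0,\Gamma]$, the monotonicity assumption of Proposition 4.3 holds for large $d$.

For $q\le4$, Corollary 3.3 gives (4.6) on all of $[0,\Gamma]$. For $q\ge5$, it gives $\ell_d(s)\ge1+cs/2$ on $[0,s_*]$. For large $d$, inequality (4.5) then forces $\underline s>s_*$, and (4.6) holds on $[s_*,\Gamma]$. All these choices of $d$ are independent of $\gamma$ and of the initial experiment. ∎

*Proof of Theorem 1.2.* Fix $d$ and let $\lambda$ tend to $\lambda_c=\pm d^{-1/2}$ with $\gamma>1$. The negative sign can occur only if $d>4$, so $\lambda_c\in(-1/2,1)$.

Theorem 1.1 of [16] states that for three states, in both tree models, $P$ is trivial whenever $d\lambda^2\le1$. The quantity $P(x)$ is a decreasing limit of continuous functions of $\lambda$, so it is upper semicontinuous. Hence $\bar s\to0$.

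The left side of (4.4) therefore tends to $|\lambda_c|<1$. Moreover,

$$g_d'(0)=1,\qquad \ell_d'(0)=-\frac{\mathbb ED'}{2d}<0 .$$

The remaining hypotheses of Proposition 4.3 hold once $\bar s$ is small. ∎

### 5.2 A pair estimator

Represent the labels by vectors $X(i)\in\mathbb R^{q-1}$ with $X(i)\cdot X(j)=q\mathbf 1_{\{i=j\}}-1$. Write $X_v=X(\sigma_v)$. A uniform label has mean zero and identity covariance.

Consider the block model on $n-O(1)$ vertices, with arbitrary prescribed labels on a set $\mathcal F$ of bounded size. Put $L=\lceil\log n/\log\gamma\rceil$. For distinct $u,v\in\mathcal F$, let $Y_{uv}$ be the average of

$$\prod_{e}\frac n{d\lambda}\Big(\mathbf 1_{\{e\text{ present}\}}-\frac dn\Big)$$

over self-avoiding paths of length $L$ from $u$ to $v$ in the complete graph, with interior outside $\mathcal F$.

**Lemma 5.1.** *If $\gamma>1$, then $\mathbb EY_{uv}=X_u\cdot X_v$ and $\operatorname{Var}Y_{uv}\le C+o(1)$, with $C$ independent of $\mathcal F$. The covariance for two disjoint pairs is $o(1)$. These statistics can be approximated in polynomial time with mean square error $o(1)$.*

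*Proof.* Given the labels, the factor of an edge $ij$ has mean $X_i\cdot X_j$. Integrating out the interior labels gives the stated expectation. The square of that factor has mean

$$\frac n\gamma\Big(1-\frac dn\Big)(1+\lambda'X_i\cdot X_j),\qquad |\lambda'|\le1 .$$

Choose two paths independently and uniformly. Suppose that they share $t$ edges, and that $j$ of their maximal common segments contain no endpoint. A segment may be a single vertex. Their union splits into at most $3j+4$ chains. Integrating the interior labels of a chain leaves a factor of absolute value at most $q$. The expected product is thus at most $(n/\gamma)^tq^{3j+4}$ in absolute value.

Unless the paths are identical, a specified intersection pattern has probability at most $(1+o(1))n^{-t-j}$. Each of the $j$ segments has at most $2L^2$ choices of positions and orientation. Summing over its length costs a factor $(1-1/\gamma)^{-1}$. Segments at common endpoints have forced positions and cost only the latter factor. Terms with $j\ge1$ therefore contribute $O(L^2/n)$.

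For disjoint pairs, $j=0$ means that the paths are disjoint, and the expectation factors. For equal pairs, distinct paths with $j=0$ contribute $O(1)$, and identical paths contribute $O(n\gamma^{-L})=O(1)$.

For the computation, use color coding [3, 9]. Color the vertices randomly with $L+1$ colors, and sum over paths with distinct colors by dynamic programming. Divide by the probability, at least $e^{-L-1}$, that a path has distinct colors. This takes time $2^Ln^{O(1)}$ and is unbiased given the graph. By the absolute bounds above, its second moment is $O(e^{2L})$. Averaging polynomially many colorings completes the proof. ∎

### 5.3 Optimal recovery

We use two standard facts [13, 15]. A neighborhood of bounded radius converges, with its labels, to the Poisson broadcast tree. Also, after exposing and deleting a bounded number of vertices, the remaining graph is within $o(1)$ in total variation of the model in Lemma 5.1, with their remaining neighbors as $\mathcal F$. Indeed, non-adjacency changes each other label law by $O(1/n)$, for a total squared Hellinger distance $O(1/n)$.

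*Proof of Corollary 1.4.* For the upper bound, reveal the labels of $k$ random vertices and align the estimator with them. This loses only $O(k^{-1/2})$ compared with the best permutation.

To estimate the label of a typical vertex $v$, reveal also every label at distance at least $h$ from $v$. With high probability these include the $k$ sampled labels. The posterior inside the ball is the tree posterior multiplied by factors from non-edges. Since $\sum_wX_w=O_{\mathbb P}(\sqrt n)$, those factors depend on the interior labels only through a factor $1+o_{\mathbb P}(1)$. Let $n$, then $h$, then $k$ tend to infinity to obtain the first assertion.

For the algorithm we first choose a weak experiment on the tree. For a vertex $w$, let $\partial_jw$ be its descendants $j$ levels below. Since $\gamma>1$, the martingale

$$M_w^{(j)}=(d\lambda)^{-j}\sum_{w'\in\partial_jw}X_{w'}$$

converges in $L^2$ to a vector $M_w$ with $\mathbb E[M_w\mid\sigma_w]=X_w$. Draw a label $\tau_w$ with probabilities

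$$\frac1q\Big(1+\frac{X(i)\cdot M_w}{\sqrt{q-1}\,\max(|M_w|,B)}\Big). \tag{5.1}$$

By symmetry, $\tau_w$ is an observation of $\sigma_w$ through some channel $K_\vartheta$. For large $B$, dominated convergence gives $\vartheta>0$. By (1.1), we may choose $h$ so that belief propagation from these labels at depth $h$ has accuracy at least $p_*-\varepsilon/2$.

The probabilities (5.1) are continuous in $M_w$. It therefore suffices to approximate these vectors from the graph, with a common naming of the labels, to any prescribed accuracy and confidence.

Scan the vertices in order until $k$ of them have degree at least $J$. Call these vertices *anchors*, and choose a set $\mathcal N_a$ of $J$ neighbors of each anchor $a$. The number of scanned vertices is bounded in probability. Delete them all. The anchor labels are asymptotically independent and uniform, and

$$(\lambda J)^{-1}\sum_{u\in\mathcal N_a}X_u=X_a+O_{\mathbb P}(J^{-1/2}).$$

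Lemma 5.1 gives, for distinct anchors,

$$(\lambda J)^{-2}\sum_{u\in\mathcal N_a,\;u'\in\mathcal N_b}Y_{uu'}=X_a\cdot X_b+O_{\mathbb P}(J^{-1/2}).$$

Taking $k$ and then $J$ large, we can find one anchor of each label with probability as close to one as desired. These anchors name the labels.

For each vertex $v$, expose its neighborhood to depth $h+j$ and delete the interior of that neighborhood. For each $w$ at depth $h$ and each anchor $a$, compute

$$(d\lambda)^{-j}(\lambda J)^{-1}\sum_{u\in\mathcal N_a}\ \sum_{w'\in\partial_jw}Y_{uw'}.$$

By Lemma 5.1, its conditional mean is $(X_a+O_{\mathbb P}(J^{-1/2}))\cdot M_w^{(j)}$. Its conditional variance is at most

$$C(d\lambda)^{-2j}\big(|\partial_jw|+|\partial_jw|^2/J\big)+o(1).$$

Apart from the $o(1)$ term, this bound has mean $O(\gamma^{-j}+\lambda^{-2j}/J)$ on the tree. Choosing $j$ and then $J$ large approximates every $X_a\cdot M_w$, and hence $M_w$.

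Apply (5.1), run belief propagation to $v$, and output the most likely label. If an exploration finds a cycle or exceeds a large fixed size, output an arbitrary label. The running time is polynomial, and the expected overlap is at least $p_*-\varepsilon+o(1)$. ∎

## A The scalar inequality

**Lemma A.1.** *Let $0<g<1$ and*

$$\kappa(1-g^2)\ge g^2(3+4g+3g^2+g^3).$$

*There is no positive $C^2$ function $h$ on $[0,1]$ satisfying*

$$\int_0^1h=1,\qquad h(0)\ge1-g,\qquad h(1)\ge1+g,\qquad -(\log h)''\ge\frac{2\kappa h}{1+4gh}.$$

*Proof.* Suppose such a function exists. Change variables to $F=\int_0^th$ and write $I(F)=h(t)$. Then

$$I(0)\ge1-g,\qquad I(1)\ge1+g,\qquad -I''\ge\frac{2\kappa}{1+4gI},\qquad \int_0^1\frac{dF}I=1. \tag{A.1}$$

We construct a cubic $J\le I$ whose reciprocal has integral less than one. Set

$$\rho=\sqrt{1-g^2},\qquad c=\frac{2g^2}\rho,\qquad \Lambda=1+4g+gc,\qquad \theta=\frac{12g^2}{3\Lambda+gc}.$$

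Using $2\rho\le2-g^2$, we get

$$\frac{c\Lambda\rho^2}{g^2}=2\rho(1+4g)+4g^3\le2+8g-g^2 .$$

Moreover,

$$(3+4g+3g^2+g^3)-(2+8g-g^2)=(1-2g)^2+g^3>0 .$$

Thus $c\Lambda<\kappa$. The bounds $\Lambda>4g$ and $\Lambda>gc$ also give $\theta<1$ and $c\theta<3g$.

With $u=2F-1$, define

$$J=1+gu+\frac c4(1-u^2)\Big(1-\frac{\theta u}3\Big).$$

This function is positive, has endpoint values $1-g$ and $1+g$, and satisfies $-J''=2c(1-\theta u)$, where derivatives are taken in $F$. By the choice of $\theta$,

$$1+4gJ\le\Lambda+\Big(4g^2-\frac{gc\theta}3\Big)u=\Lambda(1+\theta u).$$

Hence $-J''(1+4gJ)\le2c\Lambda<2\kappa$. At a negative interior minimum of $I-J$ we would have

$$-I''\ge\frac{2\kappa}{1+4gI}>\frac{2\kappa}{1+4gJ}>-J'',$$

which is impossible. Therefore $I\ge J$.

As a function of $u$, the even part of $J$ is $E=1+c(1-u^2)/4$. Its odd part has absolute value at most $g|u|$, because $c\theta<3g$. Pairing $u$ with $-u$, and then substituting $F=w/(1+w)$, gives

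$$\int_0^1\frac{dF}J\le\int_0^1\frac{dF}{E+gu}=\int_0^\infty\frac{dw}{1-g+(2+c)w+(1+g)w^2}=\frac{\zeta}{\rho\sinh\zeta},$$

where $\zeta>0$ is defined by $\cosh\zeta=(2+c)/(2\rho)$. Our choice of $c$ gives

$$\cosh^2(\zeta/2)=\frac{\rho^{-1}+\rho^{-2}}2\ge\rho^{-3/2}.$$

Finally we use Lazarević's inequality, $\sinh t>t\cosh^{1/3}t$ for $t>0$. It holds because the derivative of $\sinh t\,\cosh^{-1/3}t$ is $(2\cosh^{2/3}t+\cosh^{-4/3}t)/3>1$. Therefore

$$\frac{\sinh\zeta}\zeta=\cosh(\zeta/2)\,\frac{\sinh(\zeta/2)}{\zeta/2}>\cosh^{4/3}(\zeta/2)\ge\frac1\rho .$$

So $\int_0^1dF/I<1$, contradicting (A.1). ∎

## References

[1] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *Conference on Learning Theory*, 2021.

[2] E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Communications on Pure and Applied Mathematics*, 71:1334–1406, 2018.

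[3] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[5] B. Chin and A. Sly. Optimal recovery of block models with $q$ communities. arXiv:2010.10672, 2020.

[6] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 84:066106, 2011.

[7] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6:125–170, 2017.

[8] Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. *Conference on Learning Theory*, 2023.

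[9] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *IEEE Symposium on Foundations of Computer Science*, 2017.

[10] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *The Annals of Probability*, 32:2630–2649, 2004.

[11] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *The Annals of Mathematical Statistics*, 37:1463–1481, 1966.

[12] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *ACM Symposium on Theory of Computing*, 2014.

[13] E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *The Annals of Applied Probability*, 26:2211–2256, 2016.

[14] E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 38:665–708, 2018.

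[15] E. Mossel, A. Sly, and Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. *The Annals of Probability*, 53:967–1018, 2025.

[16] OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026.

[17] F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová. Typology of phase transitions in Bayesian inference problems. *Physical Review E*, 99:042109, 2019.

[18] A. Sly. Reconstruction for the Potts model. *The Annals of Probability*, 39:1365–1406, 2011.

[19] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 70:1913–1938, 2024.
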